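# The Distance from a Stationary Quantum Time Series to the Nearest Classical Experiment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nussbaum and Szkoła proved that a gauge invariant, $d$-dependent quantum Gaussian time series of length $n$ is asymptotically equivalent to a classical geometric regression model when $d$ is fixed. We determine how accurate any classical approximation can be. For $d\ge1$ and spectral densities bounded above and bounded away from the vacuum, the quantum Le Cam distance to the nearest classical experiment has exact order $\min(1,d^{3/2}/n)$, and geometric regression attains this order. A classical approximation therefore exists if and only if $d=o(n^{2/3})$. For spectral densities bounded away from the vacuum with $\alpha>1/2$ derivatives bounded in $L^4$, the exact order is $n^{1/2-\alpha}$ for $\alpha\le1$ and $n^{-(4\alpha-1)/(4\alpha+2)}$ for $\alpha\ge1$. On the usual $L^2$ Sobolev balls these rates remain lower bounds, and we show that they are attained for $\alpha\le(1+\sqrt5)/4$.

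## 1 Main Results

### 1.1 Introduction

Stationary thermal light observed for a finite time is described by a family of noncommuting states. We ask how well classical data can replace it, and begin with the corresponding questions in classical statistics.

Golubev, Nussbaum and Zhou [GNZ] showed that a stationary Gaussian sequence with a smooth positive spectral density is asymptotically equivalent to a model of independent observations. The exact order of such an approximation is known in few models. Ray and Schmidt-Hieber [RS] obtained it for density estimation and Gaussian white noise. The distance between samples of different sizes was studied by Mammen [Ma] and by Axelrod et al. [AGHSV]. For various models with $d$ parameters, the latter authors found that a sample of size $n$ can be enlarged by about $n/\sqrt d$ observations.

The quantum Le Cam distance (see [GJ], [BGN]) allows a quantum experiment to be compared with a classical one. Nussbaum and Szkoła [NS] applied it to shift and gauge invariant Gaussian states. They proved that geometric regression is asymptotically at least as informative as the quantum series on Sobolev balls of smoothness $\alpha>1/2$. For $d$-dependent series with fixed $d$, they proved equivalence to geometric regression and to white noise. Their theorems give neither rates nor lower bounds on the distance.

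Related work concerns the optimality of photon counting. Ng et al. [N+] compare Fisher informations under a long-time approximation, and Lahiry [La] gives exact reductions within invariant classes of measurements. Trace norm limits on measuring and repreparing spin states and displaced thermal states were found by Guţă, Bowles and Adesso [GBA]. In their models noncommutativity survives in the limit experiment. In ours it is a boundary effect, which disappears for every fixed $d$.

We find the size of this effect. Informally, the first and last $d$ modes force every measurement to lose a fraction $d/n$ of the information on an average parameter. There are about $2d$ parameters, and their losses accumulate on the scale $\sqrt d$. The result is a distance of order $d^{3/2}/n$, which stops tending to zero while the boundary is still a vanishing part of the series.

The lower bound uses a sum of squares in the manner of the entanglement criteria of [DGCZ] and [HT]; see [HL] for the use of such criteria in testing channels. The main step is to turn this sum, by integration by parts in the parameter, into a test operator of size $\sqrt d$. The upper bound uses circulant embedding, as in [GNZ] and [NS], with a randomized period. It also uses data tapers, a standard device in spectral estimation [D].

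### 1.2 The asymptotic setup

For a function $g(\omega)=\sum_kg_ke^{ik\omega}$, let $A_n(g)=(g_{l-j})_{j,l=1}^n$ be its Toeplitz matrix. As in [NS], $\mathfrak N_n(0,A)$ is the centered gauge invariant Gaussian state of $n$ modes with symbol $A\ge I$; its density operator is recalled in Section 2.1. For a set $\Theta$ of spectral densities $a\ge1$, the quantum time series is
$$\mathcal E_n(\Theta)=\big(\mathfrak N_n(0,A_n(a)),\ a\in\Theta\big).$$
We always write $f=(a-1)/2$. The geometric regression $\mathcal F_n(\Theta)$ consists of $n$ independent geometric variables on $\{0,1,\dots\}$, whose means are the averages of $f$ over $n$ equal subintervals of $[-\pi,\pi]$.

The parameter sets of [NS] are
$$\Theta_1(\alpha,M)=\Big\{a\ge1+M^{-1}:\ a_0^2+\sum_k|k|^{2\alpha}|a_k|^2\le M\Big\},$$
$$\Theta_2(d,M)=\Big\{a\ge1+M^{-1}:\ \sum_k|a_k|^2\le M,\ a_k=0\text{ for }|k|>d\Big\}.$$
We also use their subsets
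$$\Theta_1^{(4)}(\alpha,M)=\Big\{a\in\Theta_1(\alpha,M):\ \Big\|\sum_k|k|^\alpha a_ke^{ik\omega}\Big\|_4\le M\Big\},$$
$$\Theta_2^b(d,M)=\{a\in\Theta_2(d,M):\ a\le M\}.$$

### 1.3 Quantum Le Cam distance

For experiments $\mathcal E=(\rho_a)$ and $\mathcal F=(\sigma_a)$, the deficiency is $\delta(\mathcal E,\mathcal F)=\inf_\Psi\sup_a\|\Psi(\rho_a)-\sigma_a\|_1$. Here $\Psi$ ranges over channels, meaning completely positive trace preserving maps. The distance $\Delta(\mathcal E,\mathcal F)$ is the larger of the two deficiencies. Put
$$\Delta_n^{\rm cl}(\Theta)=\inf_{\mathcal C}\Delta(\mathcal E_n(\Theta),\mathcal C),$$
where $\mathcal C$ ranges over all dominated families of probability measures indexed by $\Theta$.

### 1.4 Main theorems

Throughout, $n\ge8$ and $M\ge3$.

**Theorem 1.1.** *There are $c,C>0$, depending only on $M$, such that for all $d\ge1$ and $\Theta=\Theta_2^b(d,M)$,*
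$$c\min\Big(1,\frac{d^{3/2}}n\Big)\le\Delta_n^{\rm cl}(\Theta)\le\Delta(\mathcal E_n(\Theta),\mathcal F_n(\Theta))\le C\min\Big(1,\frac{d^{3/2}}n\Big).$$

For fixed $d$ we have $\Theta_2^b(d,M)\subset\Theta_2(d,M)\subset\Theta_2^b(d,M')$ for some $M'$. This gives the first part of the following.

**Corollary 1.2.** *(i) On $\Theta_2(d,M)$ with fixed $d\ge1$, both distances have exact order $1/n$.*

*(ii) On $\Theta_2^b(d_n,M)$, the quantum time series is asymptotically equivalent to some sequence of classical experiments if and only if $d_n=o(n^{2/3})$. In that case it is asymptotically equivalent to geometric regression.*

For the smoothness classes put
$$\gamma=\min\Big(\alpha-\frac12,\ \frac{4\alpha-1}{4\alpha+2}\Big),\qquad\gamma'=\frac{(2\alpha-1)(4\alpha+1)}{4\alpha(2\alpha+1)}.$$

**Theorem 1.3.** *Let $\alpha>1/2$. There are $c,C>0$, depending only on $\alpha$ and $M$, such that the following hold.*

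*(i) For $\Theta=\Theta_1^{(4)}(\alpha,M)$,*
$$cn^{-\gamma}\le\Delta_n^{\rm cl}(\Theta)\le\Delta(\mathcal E_n(\Theta),\mathcal F_n(\Theta))\le Cn^{-\gamma}.$$

*(ii) For $\Theta=\Theta_1(\alpha,M)$, the same inequalities hold with upper bound $Cn^{-\min(\gamma,\gamma')}$. In particular, both distances have exact order $n^{1/2-\alpha}$ if $\alpha\le(1+\sqrt5)/4$.*

For larger $\alpha$ the bounds in (ii) do not match. The lower bounds apply to every classical model, including the white noise model of [NS], but we do not claim that white noise attains them. The upper bounds are proved in Section 2 and the lower bounds in Section 3.

**Further notation.** For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_p$ the Schatten norm. For functions on the circle, $\|\cdot\|_p$ refers to $d\omega/2\pi$. We write $x\lesssim y$ for $x\le Cy$. Constants may depend on $\alpha,M$ in Section 2. In Section 3 they are absolute unless stated otherwise.

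## 2 Upper distance bound

### 2.1 Gaussian states on symmetric Fock space

For a matrix $B$, let $B_F$ be the direct sum of its symmetric tensor powers. Let $\Gamma(B)=\sum B_{jl}\hat A_j^*\hat A_l$, where the $\hat A_j$ are the annihilation operators. These operators preserve the finite dimensional spaces of fixed total photon number, and algebraic identities are read on those spaces. We have
$$(AB)_F=A_FB_F,\qquad(e^B)_F=e^{\Gamma(B)},\qquad[\Gamma(A),\Gamma(B)]=\Gamma([A,B]).$$

For $Q\ge0$ put $R=Q(I+Q)^{-1}$ and $V=Q(I+Q)$. By [NS, Section 2.1],
$$\rho[Q]:=\mathfrak N_n(0,I+2Q)=\det(I+Q)^{-1}R_F.$$
The time series is thus $\rho[A_n(f)]$. We use the standard formulas
$$\operatorname{Tr}\rho[Q]\Gamma(B)=\operatorname{Tr}QB,\qquad\operatorname{Tr}\rho[Q]B_F=\det(I+Q(I-B))^{-1},\tag{2.1}$$
the second when $RB$ has spectral radius below one.

If $Q$ is diagonal, then $\rho[Q]$ is diagonal in the number basis and represents independent geometric variables with means $Q_{jj}$. For each rectangular contraction $L$ there is a channel taking $\rho[Q]$ to $\rho[LQL^*]$ for all $Q$. To obtain it, add vacuum modes, apply a unitary dilation of $L$, and take a partial trace.

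If $Q>0$, $Q+E\ge0$ and $C=V^{-1/2}EV^{-1/2}$, then
$$\rho[Q]^{-1/2}\rho[Q+E]\rho[Q]^{-1/2}=\det(I+QC)^{-1}\big(I+C(I+QC)^{-1}\big)_F.\tag{2.2}$$
This follows from $R=I-(I+Q)^{-1}$ and the resolvent identity.

### 2.2 Distance of mixtures in terms of symbols

We use the second moment method with the quantum $\chi^2$-divergence of [T+].

**Lemma 2.1.** *Let $Q>0$ and let $E$ be a random Hermitian matrix with $Q+E\ge0$. Suppose that $G=V^{-1/4}EV^{-1/4}$ satisfies $\|G\|\le\kappa<1$. If $G'$ is an independent copy of $G$, then*
$$\|\mathbb E\rho[Q+E]-\rho[Q]\|_1^2\le\mathbb E\det(I-GG')^{-1}-1.$$

**Proof.** Put $\rho=\rho[Q]$ and $\rho_i=\rho[Q+E_i]$, with corresponding matrices $R_i,C_i,G_i$. Formulas (2.1) and (2.2) give
$$\operatorname{Tr}\rho_1\rho^{-1/2}\rho_2\rho^{-1/2}=\det(I-E_1C_2)^{-1}=\det(I-G_1G_2)^{-1}.\tag{2.3}$$
To justify (2.1), replace $E_i$ by $tE_i$ for $0\le t\le1$. The eigenvalues of $R_1R^{-1/2}R_2R^{-1/2}$ are nonnegative and start below one. They never reach one, because $\det(I-t^2G_1G_2)\ne0$.

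Now apply Hölder's inequality $\|X\|_1\le\|\rho^{-1/4}X\rho^{-1/4}\|_2$ to $X=\mathbb E\rho[Q+E]-\rho$. ∎

If $z_i$ are the eigenvalues of $GG'$, then
$$-\log\det(I-GG')=\operatorname{Tr}GG'+O_\kappa\Big(\sum|z_i|^2\Big).\tag{2.4}$$
By Schur's inequality, $\sum|z_i|^2\le\|N\|_2^2$ for every matrix $N$ with the same eigenvalues.

**Lemma 2.2.** *Let $Q_0$ be the diagonal part of $Q$. Assume*
$$cI\le Q_0\le CI,\qquad0\le Q\le2Q_0,\qquad-P\le Q-Q_0\le P,\qquad\|P\|\le C.$$
*Then the joint laws of the photon numbers in $\rho[Q]$ and in $\rho[Q_0]$ have $L^1$-distance $\lesssim\|P\|_2\max_jP_{jj}$.*

**Proof.** Let $U$ be diagonal with independent uniform phases $u_j$. The diagonal of $\rho[Q]$ in the number basis is $\mathbb E\rho[UQU^*]$.

Put $V_0=Q_0(I+Q_0)$ and $G=V_0^{-1/4}(Q-Q_0)V_0^{-1/4}$, and replace $P$ by $V_0^{-1/4}PV_0^{-1/4}$. Since $-Q_0\le Q-Q_0\le Q_0$, we have $\|G\|^2\le C/(1+C)$. Set
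$$\mu=\max_jP_{jj},\qquad e=\mu\|P\|_2,\qquad Z=-\log\det(I-GUGU^*).$$
We may assume that $e$ is small. By Lemma 2.1 it suffices to prove $\mathbb E\exp Z-1\lesssim e^2$.

Write $G=P^{1/2}BP^{1/2}$ with $\|B\|\le1$, and put $Y=P^{1/2}UP^{1/2}$. The matrices $GUGU^*$ and $BYBY^*$ have the same eigenvalues. Thus (2.4) gives
$$Z=\sum_{j\ne l}|G_{jl}|^2u_l\bar u_j+O(\|Y\|_4^4).$$
The sum has mean zero, and $\sum|G_{jl}|^4\le\mu^2\|P\|_2^2=e^2$. Bonami's inequality [B] bounds the $L^p$ norm of a second order Rademacher chaos by $p$ times its $L^2$ norm. Conditioning on the phases up to sign, we see that the sum has $L^p$ norm $\lesssim pe$.

Pairing the phases in $\operatorname{Tr}(PUPU^*)^2$ gives $\mathbb E\|Y\|_4^4\le2e^2$. The function $u\mapsto\|Y\|_4$ is convex. Its Lipschitz constant is $\lesssim\sqrt\mu$, because
$$\|P^{1/2}\operatorname{diag}(x)P^{1/2}\|_2^2=\sum_{j,l}x_j\bar x_l|P_{jl}|^2\le\|P\|\mu|x|^2.$$
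By Talagrand's inequality [Ta, Theorem 2.1.13], a convex $L$-Lipschitz function of independent variables in the unit disc has centered $L^p$ norm $\lesssim L\sqrt p$. Since $\|Y\|_4^2\le\|P\|_4^2\lesssim\|P\|_2$, we have
$$\|Y\|_4^4\lesssim e^2+\|P\|_2\big(\|Y\|_4-\mathbb E\|Y\|_4\big)^2,$$
and the right side has $L^p$ norm $\lesssim pe$.

Hence $\mathbb EZ\lesssim e^2$ and $\mathbb E|Z|^p\le(Cpe)^p$ for $p\ge2$. Summing the exponential series proves the claim. ∎

### 2.3 Comparing geometric regression models

For the rest of Section 2 we are in one of two cases.

- **Case A:** $\Theta=\Theta_2^b(d,M)$, $K=d\le n^{2/3}$, and $\epsilon(r)=r\sqrt K/n$.
- **Case B:** $\Theta\subset\Theta_1(\alpha,M)$, $K=\lceil n^{1/(2\alpha+1)}\rceil$, and $\epsilon(r)=r\sqrt K/n+n^{1/2-\alpha}$.

Since $\Delta\le2$, we may take $n$ large. In both cases $c\le f\le C$, and for $K\le r\le n$,
$$\sum_{|k|>K}|f_k|\lesssim n^{-c},\qquad n\sum_{|k|>K}\min\Big(1,\frac{r+|k|}n\Big)^2|f_k|^2\lesssim\epsilon(r)^2.\tag{2.5}$$

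A *sampling scheme of size $s$* is a linear map $J$, from real functions with summable Fourier coefficients to real functions constant on $s$ equal arcs, such that
$$\|Jg-g\|_2^2\lesssim\sum_k\min\Big(1,\frac{K+|k|}n\Big)^2|g_k|^2,\qquad\|Jg\|_\infty\le\sum_k|g_k|,\tag{2.6}$$
$$\|Jg-g\|_\infty\lesssim\frac Kn\|g\|_\infty\quad\text{if }g\text{ has degree at most }K.\tag{2.7}$$
Let $\mathcal F[J]$ consist of $s$ independent geometric variables whose means are the values of $Jf$.

By the inequalities of Poincaré and Bernstein, averaging over $n$ equal arcs is a sampling scheme. It gives $\mathcal F_n$. For the same reasons, evaluating the Fourier sum of degree $n-1$ at $s\ge n$ equidistant points is a sampling scheme.

**Proposition 2.3.** *If $K\le r\le n$ and $J_0,J_1$ have sizes $s_0,s_1\in[n,n+2r]$, then $\delta(\mathcal F[J_0],\mathcal F[J_1])\lesssim\epsilon(r)$.*

**Proof.** *Step 1: a Poisson representation.* Put $p(x)=x/(1+x)$ and, for $0\le t\le1$,
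$$s_t=(1-t)s_0+ts_1,\qquad h_t=(1-t)J_0f+tJ_1f,\qquad\dot J=J_1-J_0.$$
Let $P_t$ be the law of a Poisson process $\xi$ of points $z=(\omega,q)$, $q=1,2,\dots$, with intensity
$$\lambda_t(z)=s_t\,p(h_t(\omega))^q/q$$
relative to $d\omega/2\pi$ times counting measure. For $t=0,1$, the sum of the marks $q$ on an arc has generating function $\exp\sum_qp^q(x^q-1)/q=(1-p)/(1-px)$. These sums are independent and sufficient. Hence $P_0$ and $P_1$ define experiments exactly equivalent to $\mathcal F[J_0]$ and $\mathcal F[J_1]$.

The logarithmic derivative of the intensity is
$$\partial_t\log\lambda_t=\beta_q(h_t,\dot Jf),\qquad\beta_q(x,y)=\frac{s_1-s_0}{s_t}+\frac{qy}{x(1+x)}.$$

*Step 2: the Markov kernel.* Write $g^K$ for the Fourier sum of degree $K$ and $D_K$ for the Dirichlet kernel. Define
$$\hat h(\omega;\xi)=s_t^{-1}\sum_{(\omega',q)\in\xi}qD_K(\omega-\omega').$$
Let $x$ be $\hat h$ clipped to a fixed interval $[c,C]$ containing all values of $h_t$. Let $y$ be $\dot J\hat h$ clipped to an interval $[-CK/n,CK/n]$ containing all values of $\dot Jf^K$. This is possible by (2.7).

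Run the following process for $0\le t\le1$. Points $z$ are born with intensity $\beta_q(x,y)_+\,s_tp(x)^q/q$. A point $z\in\xi$ dies at rate $\beta_q(x,y)_-$, with $x,y$ computed from $\xi-\delta_z$. These rates do not depend on $f$. The total birth rate is bounded, so there is no explosion. Let $\mathcal K_{t,1}$ be the transition kernel from time $t$ to time $1$.

For $u=u(z;\xi)$ put
$$\mathcal I(u)=\sum_{z\in\xi}u(z;\xi-\delta_z)-\int u(z;\xi)\,\lambda_t(dz).$$
By Mecke's formula, the forward generator takes $P_t$ to $\mathcal I(u)P_t$, where
$$u=\beta_q(x,y)_+\big(p(x)/p(h_t)\big)^q-\beta_q(x,y)_-.$$
Also $\partial_tP_t=\mathcal I(\partial_t\log\lambda_t)P_t$. Differentiating $P_t\mathcal K_{t,1}$ therefore gives
$$\|P_0\mathcal K_{0,1}-P_1\|_1\le\int_0^1\mathbb E_{P_t}|\mathcal I(u-\partial_t\log\lambda_t)|\,dt.\tag{2.8}$$

*Step 3: the error.* By (2.5)–(2.7),
$$\|h_t-f^K\|_\infty\lesssim n^{-c},\qquad\|h_t-f^K\|_2\lesssim K/n+\|f-f^K\|_2.$$
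Under $P_t$, the estimator $\hat h(\omega)$ has mean $h_t^K(\omega)$ and variance $\lesssim K/n$. Its bias is uniformly $O(n^{-c}\log n)$. Its jumps are $\lesssim qK/n$, and the marks have geometric tails. For fixed $\delta>0$, Bernstein's exponential inequality gives
$$P_t(|\hat h(\omega)-h_t(\omega)|>\delta)\le2e^{-cn/K}.$$

Let $u^\circ$ be $u$ with $x$ further clipped to $[h_t-\delta,h_t+\delta]$. Then
$$\mathbb E|\mathcal I(u-u^\circ)|\le2\,\mathbb E\int|u-u^\circ|\,d\lambda_t\lesssim ne^{-cn/K}\lesssim\epsilon(r).$$
On the clipped range, $u^\circ$ has Lipschitz constant $A_qr/n$ in $x$ and $A_q$ in $y$, where $A_q=Cq^2(1+C\delta)^q$. Choose $\delta$ so that $\sum_qA_q^2p(h_t)^q$ is uniformly bounded. At $(x,y)=(h_t,\dot Jf^K)$ we have $u^\circ=\beta_q(h_t,\dot Jf^K)$.

Put $v=u^\circ-\partial_t\log\lambda_t$. We use the inequality [LPS, Proposition 2.3]
$$\mathbb E\,\mathcal I(v)^2\le\mathbb E\int v^2\,d\lambda_t+\mathbb E\iint\big(v(z;\xi+\delta_{z'})-v(z;\xi)\big)^2\lambda_t(dz)\lambda_t(dz').$$
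Up to a constant, the first term is at most
$$\frac{r^2}n\,\mathbb E\|\hat h-h_t\|_2^2+n\,\mathbb E\|\dot J(\hat h-f^K)\|_2^2+n\|\dot J(f-f^K)\|_2^2.$$
On polynomials of degree $K$, the map $\dot J$ has $L^2$ norm $\lesssim K/n$. Hence the expression is $\lesssim\epsilon(r)^2$ by (2.5).

Adding a point with mark $q'$ changes $\hat h$ by a polynomial of degree $K$ and $L^2$ norm $\lesssim q'\sqrt K/n$. The second term is therefore $\lesssim n^2(r/n)^2K/n^2\le\epsilon(r)^2$. Inserting these bounds in (2.8) completes the proof. ∎

### 2.4 From the time series to geometric regression

**Proposition 2.4.** *In both cases, $\delta(\mathcal E_n,\mathcal F_n)\lesssim\epsilon(K)$.*

**Proof.** Fix a small $\delta>0$. In Case A let $k_0=d$. In Case B let $k_0$ be a constant with $\sum_{|k|>k_0}|f_k|\le\delta$ throughout $\Theta$. Put $\ell(j)=\min(j,n+1-j)$ and
$$\vartheta_j=\frac\pi2\min\big(1,\ \delta(\ell(j)-k_0)_+/k_0\big),\qquad w=\operatorname{diag}(\sin\vartheta_j),\quad v=\operatorname{diag}(\cos\vartheta_j).$$
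Apply the channel producing $\rho[Q]$ with $Q=wA_n(f)w$. Then count photons in the basis $u_j=n^{-1/2}(e^{il\omega_j})_l$, where $\omega_j=2\pi j/n$. We verify the hypotheses of Lemma 2.2 in this basis.

Let $\tilde A(g)=\sum_jg(\omega_j)u_ju_j^*$ be the circulant of $g$. Discard the lags $|k|\ge n$ of $f$, which do not enter $Q$. Split the rest into $f^{(0)}=f^{k_0}$ and pieces $f^{(i)}$ with lags $k_{i-1}<|k|\le k_i=2^ik_0$. Put
$$E_i=wA_n(f^{(i)})w-\tilde A(f^{(i)}).$$
The matrix $E_i$ is supported on the rows and columns with $\ell(j)\lesssim k_i$. Each of its rows has Euclidean norm $\lesssim\|f^{(i)}\|_2$. Consequently
$$\|E_i\|\le2\|f^{(i)}\|_\infty,\qquad\|E_i\|_2\lesssim\sqrt{k_i}\,\|f^{(i)}\|_2,\qquad u_j^*|E_i|u_j\lesssim\frac{k_i}n\|f^{(i)}\|_\infty.\tag{2.9}$$

The matrix $Q-Q_0$ is $\sum E_i$ minus its diagonal part in the basis $(u_j)$. We can therefore take for $P$ the matrix $\sum|E_i|$ plus its diagonal part. Then $\|P\|\lesssim1$, and (2.9) gives
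$$\|P\|_2\max_jP_{jj}\lesssim\begin{cases}d^{3/2}/n&\text{in Case A},\\ n^{1/2-\alpha}+n^{-1}\log n&\text{in Case B}.\end{cases}$$
In Case B we used $\|f^{(i)}\|_2\lesssim k_i^{-\alpha}$ and $\|f^{(i)}\|_\infty\lesssim k_i^{1/2-\alpha}$. Both bounds are $\lesssim\epsilon(K)$.

By (2.9), $(Q_0)_{jj}=f(\omega_j)+o(1)$. To check that $Q\le2Q_0$, put $B=\tilde A(f^{(0)})\ge0$. Since $w$ vanishes where $\ell(j)\le k_0$,
$$E_0=wBw-B=-vBv-w[w,B]-v[v,B].$$
For blocks of length about $k_0$, the matrix $B$ is cyclically block tridiagonal, and $w,v$ vary by $O(\delta)$ over adjacent blocks. Both commutators thus have norm $O(\delta)$. Also $\sum_{i\ge1}\|E_i\|\le2\delta$. It follows that $Q-Q_0\le(C\delta+o(1))I\le Q_0$.

By Lemma 2.2, the counts are within $O(\epsilon(K))$ of $\mathcal F[J]$, where on the arc around $\omega_j$
$$Jg=u_j^*wA_n(g)wu_j=\sum_{|k|<n}c_kg_ke^{ik\omega_j},\qquad c_k=\frac1n\sum_lw_{ll}w_{l+k,l+k}.$$
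Since $c_k\in[0,1]$ and $1-c_k\lesssim(K+|k|)/n$, condition (2.6) holds. The argument for (2.9), applied to a polynomial of degree $K$, gives (2.7). Proposition 2.3 with $r=K$ finishes the proof. ∎

### 2.5 From geometric regression to the time series

**Proposition 2.5.** *Let $r$ be an integer with $K\le r\le n$. Then $\delta(\mathcal F_n,\mathcal E_n)\lesssim\epsilon(r)+e(r)$, where $e(r)=0$ in Case A, $e(r)=r^{1-2\alpha}$ on $\Theta_1(\alpha,M)$, and $e(r)=r^{1/2-2\alpha}$ on $\Theta_1^{(4)}(\alpha,M)$.*

**Proof.** Choose $m$ uniformly in $\{n+r,\dots,n+2r-1\}$, and independently choose $\varphi$ uniformly in $\{0,\pi\}$. Let $\tilde f=f^{n-1}$ be the Fourier sum and put $\omega_j=(2\pi j+\varphi)/m$. By Proposition 2.3 we can prepare $\rho[\operatorname{diag}(\tilde f(\omega_j))_{j\le m}]$ with error $O(\epsilon(r))$.

Apply the channel of the contraction $L=m^{-1/2}(e^{il\omega_j})_{l\le n,\,j\le m}$. It produces $\rho[A_n(f)+E]$, where
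$$E=e^{i\varphi}(W+W^*),\qquad W_{jl}=\tilde f_{l-j+m}.$$
Only lags greater than $r$ occur in $W$. Thus $W=0$ in Case A.

In Case B, $\mathbb EE=0$ and $\|W\|_2^2\le\sum_{k>r}k|f_k|^2\lesssim r^{1-2\alpha}=o(1)$. By Lemma 2.1 and (2.4),
$$\|\mathbb E\rho[A_n(f)+E]-\rho[A_n(f)]\|_1^2\lesssim\mathbb E(\operatorname{Tr}GG')^2+\mathbb E\|G\|_4^4.\tag{2.10}$$
Both terms are $\lesssim r^{2-4\alpha}$, which settles $\Theta_1(\alpha,M)$.

For a random matrix $X$, let $\mathcal T_X$ be the map $Y\mapsto\operatorname{Tr}YX$ from Hilbert–Schmidt matrices to square integrable random variables. The first term in (2.10) is $\|\mathcal T_G\|_4^4$. The right side of (2.10) is therefore
$$\lesssim\|\mathcal T_W\|_4^4+\mathbb E\|W\|_4^4.$$

Split $W$ according to the lags in $(k,2k]$, for $k=r,2r,4r,\dots$. Each piece is supported in the lower left $2k\times2k$ corner. For a general function $g$, let $W_k(g)$ be the restriction of $(g_{l-j+m})$ to that corner. Then
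$$\|W_k(g)\|_2\le\sqrt{2k}\,\|g\|_2,\qquad\|W_k(g)\|\le\|g\|_\infty,\qquad\|\mathcal T_{W_k(g)}\|_2\le\sqrt{2k}\,\|g\|_2.$$
Moreover $\operatorname{Tr}YW_k(g)=\sum_sg_{s+m}y_s$, where the $y_s$ are sums along diagonals and $\sum|y_s|^2\le2k\|Y\|_2^2$. Parseval's identity in $m$ gives
$$\|\mathcal T_{W_k(g)}\|\le\sqrt{2k/r}\,\|g\|_\infty.$$
Complex interpolation between the exponents $2$ and $\infty$ yields
$$\|W_k(g)\|_4+\|\mathcal T_{W_k(g)}\|_4\lesssim k^{1/2}r^{-1/4}\|g\|_4.$$

On $\Theta_1^{(4)}(\alpha,M)$, the piece of $\tilde f$ with lags in $(k,2k]$ has $L^4$ norm $\lesssim k^{-\alpha}$, by the Marcinkiewicz multiplier theorem. The sum over $k$ is $\lesssim r^{1/4-\alpha}$. So (2.10) is $\lesssim r^{1-4\alpha}$. ∎

**Proof of the upper bounds in Theorems 1.1 and 1.3.** For $d>n^{2/3}$ use $\Delta\le2$. Otherwise combine Propositions 2.4 and 2.5.

In Case A and on $\Theta_1^{(4)}(\alpha,M)$, take $r=K$. In the latter case, $K^{3/2}/n$ and $K^{1/2-2\alpha}$ both have order $n^{-(4\alpha-1)/(4\alpha+2)}$.

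On $\Theta_1(\alpha,M)$, take $r=\lceil(n/\sqrt K)^{1/(2\alpha)}\rceil$. Then $r\sqrt K/n$ and $r^{1-2\alpha}$ both have order $n^{-\gamma'}$. Finally, $\gamma'\ge\alpha-1/2$ is equivalent to $4\alpha^2-2\alpha-1\le0$, that is, to $\alpha\le(1+\sqrt5)/4$. ∎

## 3 Lower distance bound

By Lemma A.1 it suffices to bound from below the error
$$\varepsilon=\sup_{a\in\Theta}\|\Phi(\rho[A_n(f)])-\rho[A_n(f)]\|_1$$
of a channel of the form
$$\Phi(\rho)=\sum_y\operatorname{Tr}(\rho\Pi_y)\,|\phi_y\rangle\langle\phi_y|.\tag{3.1}$$
Here $(\Pi_y)$ is a countable POVM, and the $\phi_y$ are unit vectors with finitely many photons.

### 3.1 The basic observables and their uncertainty

Let $1\le d\le n/2$, and put
$$D=2d,\qquad\eta=d/n,\qquad\nu=1/4,\qquad\sigma^2=\nu(1+\nu).$$
In this section $g_1,\dots,g_D$ denote the functions
$$\Big(\frac2{n-j}\Big)^{1/2}\cos j\omega,\qquad\Big(\frac2{n-j}\Big)^{1/2}\sin j\omega,\qquad1\le j\le d.$$
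The matrices $B_k=A_n(g_k)$ are orthonormal in the Hilbert–Schmidt sense, have zero diagonal, and satisfy $\|B_k\|\le2/\sqrt n$. Define $X_k=\Gamma(B_k)/\sigma$.

For a vector $\psi$, not necessarily normalized, put $v_\psi(X)=\min_{s\in\mathbb R}\|(X-s)\psi\|^2$. This is a quadratic form in the self-adjoint operator $X$.

**Lemma 3.1.** *Let $Q\ge\nu I/2$. Let $\psi_y$ be vectors in the domain of the number operator such that $\varrho=\sum_y|\psi_y\rangle\langle\psi_y|$ has finite trace. Then*
$$\sum_y\sum_{k=1}^Dv_{\psi_y}(X_k)\ge c\,\eta d\,\big(1-C\|\varrho-\rho[Q]\|_1\big).$$

**Proof.** Let $S$ be the truncated shift $e_j\mapsto e_{j+1}$ on $\mathbb C^n$. Write
$$N_u=\frac1d\sum_{j=1}^de^{iju}S^j=B+iB',$$
with $B,B'$ Hermitian contractions. For $x=d^{-1/2}(e_1+\dots+e_d)$,
$$\|N_0x\|^2-\|N_0^*x\|^2=d^{-3}\sum_{j\le d}j^2\ge\frac13.$$
All $N_u$ are unitarily equivalent, so $\|[B,B']\|\ge1/6$. For a small absolute constant $t$, the unitary
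$$U=e^{itB}e^{itB'}e^{-itB}e^{-itB'}=I-t^2[B,B']+O(t^3)$$
therefore satisfies $\|I-U\|\ge c$.

The Ostrowski–Taussky inequality states that $|\det A|\ge\det\operatorname{Re}A$ when $\operatorname{Re}A>0$. It gives
$$|\det(I+Q(I-U))|\ge1+\operatorname{Tr}Q(I-\operatorname{Re}U)\ge1+c.$$
By (2.1) it follows that
$$\sum_y\|(U_F-I)\psi_y\|^2\ge c-4\|\varrho-\rho[Q]\|_1.$$

On the other hand, $\|(e^{\pm itX}-e^{\pm its})\psi\|\le t\|(X-s)\psi\|$. Apply this to the four factors of $U_F$. The scalar phases cancel, and we get
$$\|(U_F-I)\psi\|^2\le8t^2\big(v_\psi(\Gamma(B))+v_\psi(\Gamma(B'))\big).$$
By Parseval's identity, the average of the right side over $u$ is $\lesssim nd^{-2}\sum_kv_\psi(X_k)$. ∎

### 3.2 Weak signals at long lags

**Proposition 3.2.** *There are $c,t_0>0$ with the following property. Let $d=\lfloor n/2\rfloor$ and $0<t\le t_0$. If $\Theta$ contains the densities with $f=\nu$ and with $f=\nu+\sigma tg_k$ for all $k\le D$, then $\varepsilon\ge ct$.*

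**Proof.** The state $\rho_0=\rho[\nu I]$ commutes with $X_k$ and with $\rho_k=\rho[\nu I+\sigma tB_k]$. We have $\operatorname{Tr}\rho_0X_k^2=1$ and $\operatorname{Tr}\rho_kX_k=t$. By (2.3),
$$\operatorname{Tr}\rho_0(\rho_0^{-1}\rho_k-I-tX_k)^2=\det(I-t^2B_k^2)^{-1}-1-t^2=O(t^4).$$
Hence $\|\Phi(\rho_0X_k)-\rho_0X_k\|_1\le2\varepsilon/t+Ct$.

Let $\tilde X_k$ be $X_k$ clipped to $[-\Lambda,\Lambda]$, and put
$$p_y=\operatorname{Tr}\rho_0\Pi_y,\qquad s_y=p_y^{-1}\operatorname{Tr}\rho_0X_k\Pi_y,\qquad x_y=\langle\phi_y,\tilde X_k\phi_y\rangle.$$
Lemma A.2 gives $\operatorname{Tr}\rho_0X_k^4\lesssim1$. Therefore
$$\sum_yp_ys_yx_y\ge1-C\Lambda^{-2}-\Lambda(2\varepsilon/t+Ct),\qquad\sum_yp_yx_y^2\le1+\Lambda^2\varepsilon.$$
Since $s^2\ge2sx-x^2$, we obtain
$$1-\sum_yp_ys_y^2\lesssim\Lambda^{-2}+\Lambda(\varepsilon/t+t)+\Lambda^2\varepsilon.\tag{3.2}$$

Decompose $\rho_0^{1/2}\Pi_y\rho_0^{1/2}=\sum_i|\psi_{yi}\rangle\langle\psi_{yi}|$. The left side of (3.2) equals $\sum_{y,i}\|(X_k-s_y)\psi_{yi}\|^2$. By Lemma 3.1 with $\varrho=\rho_0$, its average over $k$ is at least a positive constant. Choose $\Lambda$ large and then $t_0$ small. Then (3.2) forces $\varepsilon/t\ge c$. ∎

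### 3.3 A prior and its scores

From now on $d\le n^{2/3}$, so that $d\le n/2$ and
$$\eta\sqrt d\le1.\tag{3.3}$$
For $\theta\in\mathbb R^D$ put $g_\theta=\sum\theta_kg_k$, $B_\theta=A_n(g_\theta)$, and
$$f_\theta=\nu+\Big(\nu+\frac12\Big)\frac{|\theta|^2}n+\sigma g_\theta,\qquad Q=A_n(f_\theta),\qquad\rho=\rho[Q].$$
The quadratic term is chosen to produce a cancellation in the Laplacian $\nabla^2\rho$ with respect to $\theta$.

Let $\tau>0$ be small, and let $\pi$ denote the density of $N(0,\tau^2I_D)$. Put
$$F(\theta)=\frac{\|g_\theta\|_4^4}{\tau^4\eta^2},\qquad\chi(\theta)=\chi_0(F(\theta)),$$
where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to one on $[0,100]$ and to zero on $[200,\infty)$.

Since $\sum_kg_k(\omega)^2\le4\eta$, we have $\int F\pi\le48$. Also
$$|\nabla F|^2\lesssim\frac{\|g_\theta\|_6^6}{n\tau^8\eta^4},\qquad|\nabla^2F|\lesssim\frac{\|g_\theta\|_2^2}{\tau^4\eta}.$$
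Taking Gaussian moments gives
$$\int\chi\pi\ge\frac12,\qquad\int\big(|\nabla\chi|+|\nabla^2\chi|\big)\pi\le C(\tau).\tag{3.4}$$

All further estimates concern $\theta\in\operatorname{supp}\chi$. There $\|g_\theta\|_4\le4\tau\sqrt\eta$. Nikolskii's inequality $\|g_\theta\|_\infty\lesssim d^{1/4}\|g_\theta\|_4$ and (3.3) give
$$|\theta|\lesssim\tau\sqrt d,\qquad\|f_\theta-\nu\|_\infty\lesssim\tau,\qquad\|Q-\nu I\|_2\lesssim\tau\sqrt d.\tag{3.5}$$
We take $\tau$ so small that $\|Q-\nu I\|\le\nu/2$.

Write $\langle P\rangle=\operatorname{Tr}\rho P$, $\|P\|_\rho=\|P\rho^{1/2}\|_2$, and $\bar\Gamma(B)=\Gamma(B)-\operatorname{Tr}QB$. Then $\langle X_k\rangle=\theta_k$. Define
$$Y_k=X_k-\theta_k,\qquad C_k=V^{-1/2}(\partial_kQ)V^{-1/2},\qquad L_k=\bar\Gamma(C_k),\qquad j(\theta)=\sum_k\langle L_k^2\rangle.$$

**Lemma 3.3.** *We have*
$$\partial_k\rho=\rho^{1/2}L_k\rho^{1/2},\qquad\nabla^2\rho=\rho^{1/2}\Big(\sum_kL_k^2-j+\bar\Gamma(\Omega)\Big)\rho^{1/2},$$
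*where $\Omega$ is a Hermitian matrix, and*

*(a) $\|\Omega\|_2\lesssim\eta\sqrt d$;*

*(b) $\|\rho^{1/2}L_k-Y_k\rho^{1/2}\|_2^2\lesssim\tau^2\eta$;*

*(c) $\big|\sum_k\langle Y_k^2\rangle-D\big|+|j-D|\lesssim\sqrt D$.*

**Proof.** The spectrum of $R$ stays in a compact subset of $(0,1)$, so $\rho$ is smooth in trace norm. In (2.2), the logarithm of $I+C(I+QC)^{-1}$ is $C-C(Q+I/2)C+O(\|C\|^3)$. Differentiation gives both formulas, with
$$\Omega=(2\nu+1)\frac DnV^{-1}-\sum_kC_k(I+2Q)C_k.$$
The scalar term is determined by $\operatorname{Tr}\nabla^2\rho=0$.

(a) We have $\partial_kQ=\sigma B_k+(2\nu+1)\theta_kI/n$. Replace $Q$ by $\nu I$ and $\partial_kQ$ by $\sigma B_k$. By (3.5) this changes $\Omega$ by $O(D\sqrt d/n)$ in Hilbert–Schmidt norm. What remains is a constant multiple of $(D/n)I-\sum B_k^2$. The matrix
$$\sum_kB_k^2=\sum_{l\le d}\frac{S^lS^{*l}+S^{*l}S^l}{n-l}$$
is diagonal with entries $O(\eta)$. Except in the first and last $d$ places, they equal $D/n+O(\eta^2)$. The remaining norm is thus $\lesssim\eta\sqrt d+\eta^2\sqrt n\lesssim\eta\sqrt d$.

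(b) For every matrix $C$,
$$\rho^{1/2}\bar\Gamma(C)=\bar\Gamma(R^{1/2}CR^{-1/2})\rho^{1/2}.\tag{3.6}$$
By (3.5), the matrix $R^{1/2}C_kR^{-1/2}=(I+Q)^{-1}(\partial_kQ)Q^{-1}$ differs from $B_k/\sigma$ by $O(\tau\sqrt\eta)$ in Hilbert–Schmidt norm. Apply Lemma A.2(i).

(c) We have $\langle Y_k^2\rangle=\sigma^{-2}\operatorname{Tr}QB_k(I+Q)B_k$. In the sum over $k$, the terms linear in $B_\theta$ vanish because $\sum B_k^2$ is diagonal. The sum is therefore $D+O(D|\theta|^2/n)=D+O(\eta d)$.

Since $\operatorname{Tr}(\partial_k\rho)Y_k=1$, the left side of (b) equals $\langle L_k^2\rangle+\langle Y_k^2\rangle-2$. Hence also $j=D+O(\eta d)$. Finally, $\eta d\le\sqrt d$ by (3.3). ∎

### 3.4 A cutoff operator

Let $\Lambda\ge1$, $\lambda=1+\tau^{-2}$ and $b=\Lambda\lambda\sqrt D$. Put
$$Z_k=Y_k-\theta_k/\tau^2=X_k-\lambda\theta_k,\qquad H=\sum_kZ_k^2,\qquad T=\Big(I+\frac ib(H-\lambda D)\Big)^{-1}.$$
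The operator $T$ is normal and preserves photon number. It satisfies
$$\|T\|\le1,\qquad\|(H-\lambda D)T\|\le b,\qquad\Big\|\sum_kT^*Z_k^2T\Big\|\le\lambda D+b.\tag{3.7}$$

**Lemma 3.4.** *With constants independent of $\tau$ and $\Lambda$,*

*(a) $\int\|(I-T)\rho^{1/2}\|_2^2\,\chi\pi\lesssim\Lambda^{-2}$;*

*(b) $\sum_k\|[X_k,T]\rho^{1/2}\|_2^2\lesssim\tau^2\eta d$.*

**Proof.** (a) We have $\|(I-T)\rho^{1/2}\|_2\le\|H-\lambda D\|_\rho/b$, and
$$H-\lambda D=\Big(\sum_kY_k^2-D\Big)-\frac2{\tau^2}\sum_k\theta_kY_k+\Big(\frac{|\theta|^2}{\tau^4}-\frac D{\tau^2}\Big).$$
By Lemmas A.2 and 3.3(c), the first two terms have $\rho$-norms $\lesssim\sqrt D$ and $\lesssim\sqrt D/\tau$. The last term has mean square $2D/\tau^4$ under $\pi$.

(b) *Step 1: the commutators $[H,X_k]$.* A commutator of two Toeplitz matrices of degree at most $d$ is supported on the first and last $d$ rows and columns. Thus $\|[B_l,B_k]\|_2\lesssim\sqrt d/n$.

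Reversing the order of the coordinates transposes every Toeplitz matrix. It follows that $\operatorname{Tr}QB_lB_k=\operatorname{Tr}QB_kB_l$, so $[X_l,X_k]$ has mean zero. By Lemma A.2(i), $\|[X_l,X_k]\|_\rho\lesssim\sqrt d/n$.

Also $\sum_l\|Z_l\|_\rho^2\lesssim\lambda D$. Lemma A.2(ii) now gives
$$\|[H,X_k]\|_\rho\lesssim\frac{\sqrt d}n\sum_l\|Z_l\|_\rho\lesssim\sqrt\lambda\,\frac{D\sqrt d}n.\tag{3.8}$$

*Step 2: the commutator $N=[H,\rho^{1/2}]$.* The operator $\sum\theta_kX_k$ commutes with $\rho$. By (3.6),
$$N=\sum_k(Y_kU_k+U_kY_k-U_k^2)\,\rho^{1/2},\qquad U_k=\bar\Gamma(M_k),\quad M_k=\sigma^{-1}[B_k,R^{1/2}]R^{-1/2}.$$
Each row of $B_\theta$ has Euclidean norm at most $\|g_\theta\|_2\lesssim\tau\sqrt\eta$. The support property in Step 1 gives
$$\|[B_k,B_\theta]\|_2\lesssim\tau\eta,\qquad\|[B_k,B_\theta]\|_1\lesssim\tau\eta\sqrt d.$$
Expanding $R^{1/2}$ as a power series in $Q-\nu I$ shows that $M_k$ obeys the same two bounds. By Lemma A.2 and (3.3),
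$$\|N\|_2\lesssim\frac D{\sqrt n}\,\tau\eta\sqrt d+\sqrt D\,\tau\eta+D\tau^2\eta^2\lesssim\tau\sqrt{\eta d}.\tag{3.9}$$
Lemma A.2(ii) also gives $\sum_k\|Z_kN\|_2^2\lesssim\lambda D\|N\|_2^2$.

*Step 3: the resolvent.* We have
$$[X_k,T]=\frac ibT[H,X_k]T,\qquad T\rho^{1/2}=\rho^{1/2}T-\frac ibTNT.$$
Combining these identities and using $[X_k,T]=[Z_k,T]$, we find
$$[X_k,T]\rho^{1/2}=\frac ibT[H,X_k]\rho^{1/2}T-\frac ib(Z_kT-TZ_k)NT.$$
By (3.7)–(3.9), the sum in (b) is
$$\lesssim b^{-2}\Big(\frac{\lambda D^3d}{n^2}+(\lambda D+b)\tau^2\eta d\Big)\lesssim\tau^2\eta d.\qquad∎$$

### 3.5 Proof of the lower distance bound

**Proposition 3.5.** *There is an absolute $\tau_0>0$ such that the following holds for $0<\tau\le\tau_0$ and $1\le d\le n^{2/3}$. If $\Theta$ contains $1+2f_\theta$ whenever $\|g_\theta\|_4\le4\tau\sqrt\eta$, then $\varepsilon\ge c(\tau)\,d^{3/2}/n$.*

**Proof.** For a channel $\Psi$ define
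$$\mathcal W(\Psi)=\int\sum_k\operatorname{Tr}\Big[\Psi(\rho^{1/2}L_k^2\rho^{1/2})\,T^*T-2\Psi(\partial_k\rho)\,T^*Y_kT+\Psi(\rho)\,T^*Y_k^2T\Big]\chi\pi\,d\theta.$$
By (3.7), the factors involving $T$ are bounded. We show that $\mathcal W(\mathrm{id})$ is small, that $\mathcal W(\Phi)$ is large, and that their difference is controlled by $\varepsilon$.

*Step 1: the identity channel.* By Lemmas 3.3(b) and 3.4(b),
$$\mathcal W(\mathrm{id})=\int\sum_k\|T\rho^{1/2}L_k-Y_kT\rho^{1/2}\|_2^2\,\chi\pi\lesssim\tau^2\eta d.\tag{3.10}$$

*Step 2: the channel $\Phi$.* Put $p_y=\operatorname{Tr}\rho\Pi_y$ and $s_{ky}=p_y^{-1}\operatorname{Tr}(\partial_k\rho)\Pi_y$. By Cauchy–Schwarz, $\operatorname{Tr}\rho^{1/2}L_k^2\rho^{1/2}\Pi_y\ge p_ys_{ky}^2$. Hence
$$\mathcal W(\Phi)\ge\int\sum_{k,y}p_y\|(Y_k-s_{ky})T\phi_y\|^2\,\chi\pi.$$
Apply Lemma 3.1 to $\psi_y=\sqrt{p_y}\,T\phi_y$, for which $\varrho=T\Phi(\rho)T^*$. For both $\Psi=\Phi$ and $\Psi=\mathrm{id}$,
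$$\|T\Psi(\rho)T^*-\rho\|_1\le\varepsilon+2\|(I-T)\rho^{1/2}\|_2.\tag{3.11}$$
With (3.4) and Lemma 3.4(a), this gives
$$\mathcal W(\Phi)\ge c\,\eta d\,\big(1-C(\varepsilon+\Lambda^{-1})\big).\tag{3.12}$$

*Step 3: integration by parts.* By Lemma 3.3,
$$\sum_k\rho^{1/2}L_k^2\rho^{1/2}=\nabla^2\rho+j\rho-\rho^{1/2}\bar\Gamma(\Omega)\rho^{1/2}.$$
Since $\Psi$ does not depend on $\theta$, integration by parts yields
$$\mathcal W(\Psi)=\int\operatorname{Tr}[\Psi(\rho)W]\,\pi-\int\operatorname{Tr}\big[\Psi(\rho^{1/2}\bar\Gamma(\Omega)\rho^{1/2})T^*T\big]\chi\pi,\tag{3.13}$$
where
$$\pi W=\nabla^2(\chi\pi T^*T)+2\sum_k\partial_k(\chi\pi T^*Y_kT)+\chi\pi\,T^*\Big(\sum_kY_k^2+j\Big)T.$$
Using $\partial_k\pi=-\theta_k\pi/\tau^2$ and $\partial_kY_k=-I$, we obtain
$$\begin{aligned}W={}&\chi\Big\{T^*(H-\lambda D+j-D)T+2\sum_k\big(\partial_kT^*Z_kT+T^*Z_k\partial_kT\big)+\nabla^2(T^*T)\Big\}\\&+(\nabla^2\chi)\,T^*T+2\sum_k\partial_k\chi\,\big(T^*Z_kT+\partial_k(T^*T)\big).\end{aligned}$$

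*Step 4: the norm of $W$.* In this step only, constants may depend on $\tau$ and $\Lambda$. Thus $b$ has order $\sqrt D$. We have
$$\partial_kT=\frac{2i\lambda}bTZ_kT,\qquad\nabla^2T=-\frac{8\lambda^2}{b^2}\sum_kTZ_kTZ_kT-\frac{2i\lambda^2D}bT^2.$$
For $T_1,T_2\in\{T,T^*\}$, any bounded $A$ and $x\in\mathbb R^D$, Cauchy–Schwarz and (3.7) give
$$\Big\|\sum_kT_1Z_kAZ_kT_2\Big\|\lesssim D\|A\|,\qquad\Big\|\sum_kx_kZ_kT\Big\|\lesssim|x|\sqrt D.$$
Together with Lemma 3.3(c), these bound the three terms in braces by constants times $b+\sqrt D$, $D/b$, and $D/b^2+D/b$. The second line of $W$ has norm $\lesssim|\nabla^2\chi|+|\nabla\chi|\sqrt D$. By (3.4),
$$\int\|W\|\,\pi\le C(\tau,\Lambda)\sqrt d.\tag{3.14}$$

*Step 5: the remainder.* Let $\Psi$ be $\Phi$ or the identity, and put $A=\Psi^*(I-T^*T)$. Then $0\le A\le I$. Since $\langle\bar\Gamma(\Omega)\rangle=0$, the last trace in (3.13) has modulus
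$$|\operatorname{Tr}\rho^{1/2}\bar\Gamma(\Omega)\rho^{1/2}A|\le\|\bar\Gamma(\Omega)\|_\rho\,\langle A\rangle^{1/2}.$$
The quantity $\langle A\rangle=1-\operatorname{Tr}T\Psi(\rho)T^*$ is bounded by (3.11). By Lemmas 3.3(a) and 3.4(a), the last integral in (3.13) is therefore $O\big(\eta\sqrt d\,(\varepsilon+\Lambda^{-1})^{1/2}\big)$, with an absolute constant.

Subtract the two instances of (3.13), and use (3.10), (3.12) and (3.14). This gives
$$\eta d\,\Big(c-C\tau^2-C(\varepsilon+\Lambda^{-1})^{1/2}\Big)\le C(\tau,\Lambda)\,\varepsilon\sqrt d.$$
Choose $\tau_0$ small and $\Lambda$ large. Either $\varepsilon$ exceeds an absolute constant, or the bracket is at least $c/2$. In view of (3.3), both alternatives give $\varepsilon\ge c(\tau)\eta\sqrt d$. ∎

**Proof of the lower bound in Theorem 1.1.** By inclusion of parameter sets, we may replace $d$ by $\min(d,\lfloor n^{2/3}\rfloor)$. The densities $1+2f_\theta$ have degree at most $d$, and by (3.5) they equal $3/2+O(\tau)$ uniformly. Since $M\ge3$, they belong to $\Theta_2^b(d,M)$ for small $\tau$. Apply Proposition 3.5 and Lemma A.1. ∎

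**Proof of the lower bound in Theorem 1.3.** It suffices to treat the smaller set $\Theta_1^{(4)}(\alpha,M)$.

First take $d=\lfloor n^{1/(2\alpha+1)}\rfloor$. By Bernstein's inequality in $L^4$, the derivative of order $\alpha$ of $g_\theta$ has norm at most $C_\alpha d^\alpha\tau\sqrt\eta\le C_\alpha\tau$. For small $\tau$ the hypothesis of Proposition 3.5 holds. This gives the bound $cn^{-(4\alpha-1)/(4\alpha+2)}$.

Next take $d=\lfloor n/2\rfloor$ and $t=c_1n^{1/2-\alpha}$. The derivative of order $\alpha$ of $tg_k$ is bounded by $2c_1$. For small $c_1$, Proposition 3.2 applies and gives the bound $cn^{1/2-\alpha}$.

The larger of the two bounds has order $n^{-\gamma}$. ∎

## A Appendix

### A.1 Classical experiments and channels

**Lemma A.1.** *If $\varepsilon'>2\Delta_n^{\rm cl}(\Theta)$, then some channel of the form (3.1) has error less than $\varepsilon'$.*

**Proof.** Choose a classical experiment on $L^1(\mu)$ and channels in both directions whose errors add up to less than $\varepsilon'$. Their composition has error less than $\varepsilon'$. The first channel is given by a POVM.

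The trace class is a separable dual space, so it has the Radon–Nikodym property [DU, Chapter III]. The second channel is therefore $p\mapsto\int p(x)\sigma_x\,\mu(dx)$ for a measurable family of states $\sigma_x$.

Finite mixtures of vector states with finitely many photons contain a countable dense set of states. Approximate $\sigma_x$, uniformly in $x$, by a measurable function with values in this set. Group the outcomes accordingly, and split each mixture into its pure components. The result has the form (3.1), and the added error is arbitrarily small. ∎

### A.2 Moments of Gaussian states

**Lemma A.2.** *Let $cI\le Q\le CI$ and $\rho=\rho[Q]$. With the notation of Section 3.3, the following hold with constants depending only on $c,C$.*

*(i) $\|\bar\Gamma(B)\|_\rho\lesssim\|B\|_2$ for every matrix $B$.*

*(ii) If $P_1,P_2$ are polynomials of degree at most four in the creation and annihilation operators, then $\|P_1P_2\|_\rho\lesssim\|P_1\|_\rho\|P_2\|_\rho$.*

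*(iii) Let the $B_k$ be orthonormal, let the $M_k$ be any matrices, and put $P=\sum_k\bar\Gamma(B_k)\bar\Gamma(M_k)$. Then*
$$|\langle P\rangle|\lesssim\sum_k\|B_k\|\,\|M_k\|_1,$$
$$\|P-\langle P\rangle\|_\rho\lesssim\Big(\sum_k\|M_k\|_2^2\Big)^{1/2}+\sum_k\|B_k\|\,\|M_k\|_2.$$
*The same bounds hold with the order of the factors reversed.*

**Proof.** Use Wick's theorem, with Wick ordering relative to $\rho$. The nonzero contractions are
$$\langle\hat A_j^*\hat A_l\rangle=Q_{lj},\qquad\langle\hat A_l\hat A_j^*\rangle=(I+Q)_{lj}.$$
Wick polynomials with different numbers of creation or annihilation operators are orthogonal. Both contraction matrices are bounded above and below. Hence the $\rho$-norm of a Wick polynomial of bounded degree is comparable to the Euclidean norm of its symmetrized coefficient tensor. This proves (i).

A product of two Wick polynomials is a sum of a bounded number of Wick polynomials. Their tensors arise by contracting the two given tensors through $Q$ or $I+Q$. By Cauchy–Schwarz, each has norm at most a constant times the product of the two norms. This proves (ii).

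For (iii), sum the identity
$$\bar\Gamma(B)\bar\Gamma(M)=\ :\!\Gamma(B)\Gamma(M)\!:\ +\ \bar\Gamma\big(B(I+Q)M+MQB\big)+\operatorname{Tr}QB(I+Q)M$$
over $k$. By orthonormality, the quartic tensor $\sum B_k\otimes M_k$ has squared norm $\sum\|M_k\|_2^2$. Hölder's inequality bounds the other two terms. ∎
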